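# Exponential Lower Bounds for Causal Inference from Almost Identifiable Vector Autoregressive Processes with Hidden Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a vector autoregressive (VAR) process has $n$ observed components and at most $n$ hidden ones, which the observed ones do not influence. Geiger et al. (2015) proved that, generically, the data then determine the matrix $B$ of direct effects up to $\binom{2n}{n}$ candidates. We show how far this "almost identifiability" can be pushed. The number $\binom{2n}{n}$ is attained on an open set of systems, for every noise distribution. Our main result concerns finite samples. Take a well-conditioned $B$ with real spectrum, an edge of constant strength, and $n$ weak hidden confounders with random loadings. With high probability every candidate contains the edge, yet the number of observations needed to establish it is $16^{n+o(n)}$. We prove both the lower bound and the matching upper bound. For refuting a wrong $k\times k$ block of $B$, the answer is $16^{n/k^2+o(n)}$. Finally, even given exact covariances, it is NP-hard to decide whether some candidate lacks a given edge.

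## 1 Introduction

Let an $n$-variate observed time series $X$ and a hidden time series $Z$ obey

$$
\begin{pmatrix}X_t\\ Z_t\end{pmatrix}=A\begin{pmatrix}X_{t-1}\\ Z_{t-1}\end{pmatrix}+N_t,\qquad A=\begin{pmatrix}B&C\\ D&E\end{pmatrix},
\tag{1}
$$

with i.i.d. noise $N$. The entry $B_{ab}$ is read as the direct causal effect of $X^b_{t-1}$ on $X^a_t$. Regressing $X_t$ on $X_{t-1}$ does not in general recover $B$.

Geiger et al. (2015) gave two remedies. One assumes independent non-Gaussian noise. The other, their Theorem 3, restricts neither the shape nor the covariance of the noise. It says that if $D=0$, $Z$ has at most $n$ components and two genericity conditions hold, then the autocovariances of $X$ leave at most $\binom{2n}{n}$ candidates for $B$. Their Algorithm 2 estimates this list.

A finite list seems to suffice for many causal conclusions. For instance, if all candidates have $B_{ab}\neq0$, then $X^b$ causes $X^a$. We ask whether the list can be shortened, how much data such a conclusion takes, and whether it can be drawn efficiently.

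Our main contribution is statistical. Theorem 1 shows that the list cannot be shortened, and that with $n$ hidden components it is exponentially long for almost every system. Theorem 2 shows that in a broad class of systems the candidates imitate a prescribed wrong causal structure with exponentially small error, and it determines the exponent. Theorem 3 gives the resulting sample complexity. Establishing a single edge takes

$$
\binom{2n}{n}^{2+o(1)}
$$

observations, the square of the length of the list. The lower bound applies to every statistical procedure. It holds at typical parameter values, with a strong edge and with genericity conditions that hold by an inverse polynomial margin. Proposition 1 gives an explicit example in which an exponential bound persists when all competing models must have norms and condition numbers bounded by a constant.

The second contribution is computational. Theorem 4 shows that, unless P = NP, no polynomial-time algorithm can replace the enumeration in Algorithm 2 when the goal is to decide whether an edge is implied.

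Section 2 reviews earlier work, and Sections 3 and 4 fix the notation and the model. Section 5 describes the candidates. Section 6 states the theorems with the ideas behind them, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

**VAR processes with hidden components:** Salehkaleybar et al. (2018) recover support information under structural restrictions. Hochsprung et al. (2025) give sufficient graphical criteria for identification when $D=0$ and the noise covariance is diagonal. Thams et al. (2024) exhibit two Gaussian models with the same observed law and different causal effects. Bacchiocchi and Kitagawa (2022) develop inference for structural VARs with finite identified sets. We know of no earlier result on how the sample complexity of the finite identification of Geiger et al. grows with $n$.

**Statistical lower bounds:** Kang and Hajek (2021) give lower bounds for inferring causal networks, and Dalle and de Castro (2021) for VARs with noisy and missing observations. Tsiamis and Pappas (2021) obtain exponential worst-case bounds for weakly excited linear systems. In our systems every coordinate is excited. The mechanism is closer to that of Uhler et al. (2013), where a union of many hypersurfaces makes faithfulness fragile.

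**Nearly singular submatrices:** Shmalo (2026) and Häggblom (2026) determine the exponential rate of the least singular value over all square submatrices of an i.i.d. Gaussian matrix, motivated by phase retrieval. Yang et al. (2026) and Wen et al. (2026) treat other entry distributions. Our proof follows the first and second moment strategy of this line of work, but the results do not apply directly. Half of our columns are deterministic, and the others have differing, sometimes singular, covariances. We also need $k$ small singular values at once, while a second matrix built from the same columns stays well conditioned.

**Matrix equations and hardness:** The correspondence between solutions of a quadratic matrix equation and invariant subspaces is classical (Dennis et al., 1976; Gohberg et al., 1982). Theorem 1 adds the elementary observation that every real solution belongs to a model of the same process. Theorem 4 adapts the encoding of subset sum by minors of Vandermonde type (Khachiyan, 1995; Erickson, 1999). Li (2026) proves hardness of a missing-edge problem, also from subset sum, in a different model based on covariance changes.

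## 3 Notation and Definitions

All processes are centered and stationary, and all VAR processes are stable with finite noise covariance $\Sigma$. We put $W=(X,Z)^\top$, $\Gamma_h=\mathbb E[X_tX_{t-h}^\top]$ and $[n]=\{1,\dots,n\}$.

For a matrix $G$, we write $\|G\|$ for the operator norm, $\|G\|_F$ for the Frobenius norm, $G_S$ for the columns in $S$, and $G_{\mathcal I\mathcal J}$ for a submatrix. For square $G$, $\varsigma_k(G)$ is the $k$-th smallest singular value.

The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $\Omega(\cdot)$ hide constants independent of $n$ and of the sample length $L$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 4 Statistical Model and Causal Claims

### 4.1 Statistical Model

Let $Z$ have $K_Z\le n$ components, and let $M_1=\mathbb E[W_t(X_t^\top,X_{t-1}^\top)]$. We call a model (1) *admissible* if it meets the assumptions of Theorem 3 of Geiger et al.:

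- *A3:* $D=0$.
- *G1:* $C$ and $M_1$ have full rank.
- *G2:* There are $U_1,U_2$ with $U_1B+U_2=B^2$ and $U_1C=BC+CE$ such that $\det(\alpha^2\mathrm I-\alpha U_1-U_2)$ has $2n$ distinct roots.

Their Proposition 2 shows that, given A3, conditions G1 and G2 hold for almost all $(A,\Sigma)$. The *identified set* $\mathcal B(X)$ consists of the matrices $B'$ of all admissible models whose observed part has the same law as $X$.

### 4.2 Causal Claims and Their Refutation

Let $P$ consist of $k$ distinct rows and $Q$ of $k$ distinct columns of the $n\times n$ identity. A *claim* is a statement $PB'Q=Y$ about a $k\times k$ submatrix of the unknown matrix $B'$. An example is $B'_{ab}=0$.

Given a true model, let $L^*$ be the least $L$ for which some test based on $X_1,\dots,X_L$ rejects

- with probability at most $1/3$ under every admissible Gaussian model that satisfies the claim, and
- with probability at least $2/3$ under the true model.

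The test may be tailored to the true model. A lower bound on $L^*$ therefore applies to all tests and confidence sets.

### 4.3 An Example

**Proposition 1.** *There is an absolute constant $K$ such that for all large $n$ some Gaussian process $X$ has the following properties.*

*(a) Every multiple of $2^{3-n}$ in $[-1,1)$ equals $B'_{12}$ in an admissible model of $X$ with*

$$\|A'\|,\ \|\Sigma'\|,\ \|\Sigma'^{-1}\|,\ \|C'^{-1}\|,\ \|M_1'^{-1}\|\le K .$$

*(b) For every $y\in[-1,1]$, some admissible Gaussian model with these bounds has $B'_{12}=y$ and generates $X_1,\dots,X_L$ up to total variation distance $K\sqrt L\,2^{-n}$.*

Thus, with $o(4^n)$ observations, the finite list is as uninformative about $B_{12}$ on $[-1,1]$ as the whole interval. The proof is in Appendix B.2. Section 6 shows that exponential behavior does not require a specially designed process.

## 5 The Candidates: Definition and Properties

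Proofs for this section are in Appendix A. Put

$$
\mathcal G_h=\begin{pmatrix}\Gamma_h&\Gamma_{h+1}\\ \Gamma_{h+1}&\Gamma_{h+2}\end{pmatrix}.
$$

Suppose $K_Z=n$ and $A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_{2n}$. Let $v_i$ be the first $n$ coordinates of an eigenvector for $\lambda_i$, and put $V=(v_1,\dots,v_{2n})$ and $\Lambda=\operatorname{diag}(\lambda_i)$. A *selection* is a set $S\subset[2n]$ of size $n$ whose eigenvalues are closed under conjugation. If $V_S$ is invertible, the *candidate* of $S$ is

$$
B_S=V_S\Lambda_SV_S^{-1},\qquad \Lambda_S=\operatorname{diag}(\lambda_i)_{i\in S}.
$$

**Lemma 1.** *Let $D=0$ and $K_Z\le n$. If $\mathcal G_0$ is invertible, then $K_Z=n$. A model with $K_Z=n$ is admissible if and only if $\mathcal G_0$ is invertible and $A$ has distinct eigenvalues. In that case $F=\mathcal G_1\mathcal G_0^{-1}$ has eigenvalues $\lambda_i$ with eigenvectors $\binom{v_i}{\lambda_iv_i}$, and $B=B_S$ for some selection $S$.*

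**Lemma 2.** *Let the model be admissible with $K_Z=n$, and let $S$ be a selection with $V_S$ invertible. Put $G=C^{-1}(B_S-B)$. Then $(X,Z-GX)$ is an admissible model whose matrix of direct effects is $B_S$.*

**Lemma 3.** *Let $\lambda_1,\dots,\lambda_{2n}\in(-1,1)$ be distinct, and let $V$ be real with $\mathcal O=\binom{V}{V\Lambda}$ invertible. Let $\xi^i$ be independent Gaussian AR(1) processes with coefficients $\lambda_i$ and variance one. Put $X=V\xi$. If $V_S$ is invertible, then $(X,\xi^{S^c})$ is an admissible model whose matrix of direct effects is $B_S$.*

The next identity turns a claim into a rank condition. Fix $B$ and a claim with $\Theta=PBQ-Y$ invertible, and define

$$
J(\lambda)=\mathrm I+Q\Theta^{-1}P(\lambda\mathrm I-B).
$$

**Lemma 4.** *For any pairs $(\lambda_i,v_i)_{i\in S}$ with $V_S$ invertible, and with $\Delta_S=PB_SQ-Y$,*

$$
\big(J(\lambda_i)v_i\big)_{i\in S}\,V_S^{-1}Q=Q\Theta^{-1}\Delta_S .
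\tag{2}
$$

## 6 Theorems on the Limits of Almost Identifiability

### 6.1 The Number of Candidates

**Theorem 1.** *Let $K_Z=n$ and $D=0$. For almost every $(A,\Sigma)$ and every noise distribution with covariance $\Sigma$, the size of $\mathcal B(X)$ is the coefficient of $z^n$ in*

$$(1+z)^r(1+z^2)^{n-r/2},$$

*where $r$ is the number of real eigenvalues of $A$. This coefficient is at least $\binom n{\lfloor n/2\rfloor}$, and it equals $\binom{2n}n$ if all eigenvalues are real.*

In particular, the bound of Geiger et al. is attained on a nonempty open set, even if the entire law of $X$ is known. The proof, in Appendix B.1, combines Lemmas 1 and 2.

### 6.2 The Sample Complexity of a Causal Conclusion

Fix constants $\kappa\ge2$, $\kappa'\ge1$ and $k\ge1$. The matrices $B$ and $E$ are deterministic and may vary with $n$.

**Assumptions on the true model** ($K_Z=n$, $D=0$).

- *R1:* $B=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^{-1}$ and $E=\operatorname{diag}(\lambda_{n+1},\dots,\lambda_{2n})$, with all factors real and $\|U\|,\|U^{-1}\|\le\kappa$.
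- *R2:* All $|\lambda_i|\le1-1/\kappa$, and any two eigenvalues differ by at least $n^{-\kappa}$. For $i\le n<j$, we have $|\lambda_j|\ge1/\kappa$ and $|\lambda_j-\lambda_i|\ge1/\kappa$.
- *R3:* $N_t\sim\mathcal N(0,\mathrm I)$. The entries of $C$ are drawn independently from $\mathcal N(0,\gamma^2/n)$. Here $\gamma\in(0,\gamma_0]$ is fixed, and $\gamma_0>0$ depends only on $\kappa$.

The matrix $B$ may be sparse or dense. For example, any symmetric $B$ with eigenvalues in $[-\frac12,\frac14]$ and inverse polynomial gaps qualifies, together with a suitable $E$.

**Assumptions on the claim.** The claim does not depend on $C$. It satisfies $\|Y\|\le\kappa'$ and is wrong by a margin, meaning $\|\Theta^{-1}\|\le\kappa'$. Moreover, one of the following holds.

- *H1:* The claim is $B'_{ab}=0$ with $a\ne b$.
- *H2:* $\|(\lambda_jPQ-Y)^{-1}\|\le\kappa'$ for all $j>n$.

H1 denies an edge. H2 covers any fixed nonzero value for an off-diagonal entry. With $Q=P^\top$, it also covers the weighted adjacency matrix $Y$ of any fixed acyclic graph on $k$ of the variables.

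Below, "w.h.p." refers to the draw of $C$.

**Theorem 2.** *Under these assumptions, for every $\eta\in(0,\frac12)$, w.h.p. the true model is admissible and*

$$
n^{-O(1)}\,4^{-n/k^2}\ \le\ \min_{B'\in\mathcal B(X)}\|PB'Q-Y\|\ \le\ 4^{-(1-\eta)n/k^2}.
$$

So the law of $X$ refutes the claim, but only by an exponentially small margin.

**Theorem 3.** *Under the same assumptions, for every $\eta\in(0,\frac12)$, w.h.p.*

$$
16^{(1-\eta)n/k^2}\ \le\ L^*\ \le\ n^{O(1)}\,16^{n/k^2}.
$$

*More precisely, w.h.p. some admissible Gaussian model satisfies the claim, has $\|A'\|,\|\Sigma'\|,\|\Sigma'^{-1}\|\le n^{O(1)}$, and generates $X_1,\dots,X_L$ up to total variation distance $o(1)$ for all $L\le16^{(1-\eta)n/k^2}$.*

Below this threshold, the power of any test therefore exceeds its level by at most $o(1)$. Meanwhile $\|C^{-1}\|$ and $\|M_1^{-1}\|$ are polynomial in $n$ (Lemma 7). The obstacle is thus not a near failure of G1 or G2.

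The proofs are in Appendices C and D. By Lemma 4, a candidate satisfying the claim gives a submatrix of corank $k$ in a certain $n\times2n$ matrix. One submatrix comes within $\varepsilon$ of corank $k$ with probability about $\varepsilon^{k^2}$, and there are about $4^n$ submatrices. We show that they are independent enough for this count to give the right exponent. Perturbing the closest candidate then yields the competing model. For the upper bound, we show that no competing model is substantially closer.

### 6.3 The Computational Cost

**Theorem 4.** *Given the rational parameters $(A,\Sigma)$ of an admissible Gaussian model, or its autocovariances $\Gamma_0,\dots,\Gamma_3$, it is NP-hard to decide whether some $B'\in\mathcal B(X)$ has $B'_{1n}=0$.*

The proof, in Appendix B.3, constructs a process whose candidates have the subset sums of given integers, shifted and scaled, as their $(1,n)$ entries.

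## 7 Conclusions

Under the assumptions of Theorem 3 of Geiger et al., the list of candidates cannot be shortened. Establishing an edge can require the square of its length in observations, and does so for typical confounder loadings in the class R1–R3.

The sharp exponent is proved for $K_Z=n$, real spectra and weak confounding. Our competing models have correlated noise, as that theorem permits. The results therefore do not limit methods that assume independent noise, such as Theorem 1 of Geiger et al. They show that some additional assumption is needed for polynomial sample complexity, and Proposition 1 shows that bounds on norms and condition numbers are not enough.

# Appendices

## A Proofs for Section 5

*Proof of Lemma 1.* Let $O=\begin{pmatrix}\mathrm I&0\\ B&C\end{pmatrix}$. Then $\mathcal G_h=OA^hM_1$. So $\mathcal G_0$ is invertible exactly when $K_Z=n$ and G1 holds. In that case

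$$
F=OAO^{-1}=\begin{pmatrix}0&\mathrm I\\ U_2&U_1\end{pmatrix},
$$

where $(U_1,U_2)$ is the unique solution of the equations in G2. The polynomial in G2 is the characteristic polynomial of $F$, hence of $A$. The matrix $O$ maps the eigenvectors of $A$ to the vectors $\binom{v_i}{\lambda_iv_i}$.

Since $D=0$, we have $F\binom{\mathrm I}{B}=\binom{\mathrm I}{B}B$. The columns of $\binom{\mathrm I}{B}$ thus span a real invariant subspace. As the eigenvalues are distinct, this subspace is spanned by the eigenvectors of a selection $S$. Hence $V_S$ is invertible and $BV_S=V_S\Lambda_S$. ∎

*Proof of Lemma 2.* The eigenvectors of $A$ indexed by $S$ span the graph of a real matrix $G$, and $A\binom{\mathrm I}{G}=\binom{\mathrm I}{G}B_S$. This says $B+CG=B_S$ and $EG=GB_S$. Consequently

$$
T=\begin{pmatrix}\mathrm I&0\\-G&\mathrm I\end{pmatrix}\quad\text{satisfies}\quad TAT^{-1}=\begin{pmatrix}B_S&C\\0&E-GC\end{pmatrix}.
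\tag{3}
$$

The process $TW$ has this transition matrix and i.i.d. noise $TN$. Both $\mathcal G_0$ and the eigenvalues are unchanged, so it is admissible by Lemma 1. ∎

*Proof of Lemma 3.* Write $(X,\xi^{S^c})^\top=T_S\xi$. The matrix $T_S$ is invertible, and

$$A=T_S\Lambda T_S^{-1},\qquad \Sigma=T_S(\mathrm I-\Lambda^2)T_S^\top.$$

Block triangularity gives $D=0$ and $B=B_S$. Also $\Gamma_h=V\Lambda^hV^\top$ for $h\ge 0$, so $\mathcal G_0=\mathcal O\mathcal O^\top$ is invertible. Now apply Lemma 1. ∎

*Proof of Lemma 4.* We have $(J(\lambda_i)v_i)_{i\in S}=[\mathrm I+Q\Theta^{-1}P(B_S-B)]V_S$. Multiply by $V_S^{-1}Q$ and use $\Theta+P(B_S-B)Q=\Delta_S$. ∎

We also need a routine perturbation bound.

**Lemma 5.** *Let $A=\mathcal U\Lambda\mathcal U^{-1}$ with $\|\mathcal U\|,\|\mathcal U^{-1}\|,\|\Sigma\|,\|\Sigma^{-1}\|,(1-\|\Lambda\|)^{-1}\lesssim1$. Suppose $\zeta=\|\tilde A-A\|_F$ is below a small constant. Then $\tilde A$ is stable. The Gaussian VAR processes $(A,\Sigma)$ and $(\tilde A,\Sigma)$ have autocovariances within $O(\zeta)$ in Frobenius norm. Their samples of length $L$ are within $O(\sqrt L\,\zeta)$ in total variation.*

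*Proof.* The norm of $\mathcal U^{-1}\tilde A\,\mathcal U$ is at most a constant $\varrho<1$. Hence $\|\tilde A^t-A^t\|_F\lesssim t\varrho^t\zeta$. Summing the moving average series gives the bound on autocovariances.

Both stationary covariances are bounded and dominate $\Sigma$. So the first observation contributes $O(\zeta^2)$ to the Kullback–Leibler divergence. Each transition contributes $\frac12\mathbb E\|\Sigma^{-1/2}(\tilde A-A)W_t\|^2\lesssim\zeta^2$. Pinsker's inequality finishes the proof. ∎

## B Proofs of Theorem 1, Proposition 1 and Theorem 4

### B.1 Proof of Theorem 1

Almost every parameter is admissible. For such a parameter, Lemmas 1 and 2 show that $\mathcal B(X)$ consists exactly of the candidates $B_S$, because $F$ depends only on the law of $X$. Different selections give candidates with different spectra.

Fix $B$ and $E$ such that the $2n$ eigenvalues are distinct. The $v_i$ belonging to $B$ form a basis. The others are $v_j=(\lambda_j\mathrm I-B)^{-1}Cy_j$, where the $y_j$ form an eigenbasis of $E$. As $C$ ranges over complex matrices, these $v_j$ range over all $n$-tuples of vectors. Hence each $\det V_S$ is a nonzero polynomial in $C$, and it vanishes only on a null set of real $C$.

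The number of selections is the stated coefficient. For even $n$, use that $(1+z)^r$ dominates $(1+z^2)^{r/2}$ coefficientwise. For odd $n$ we have $r\ge2$, and $(1+z)^r$ dominates $2z(1+z^2)^{r/2-1}$. The resulting bounds, $\binom n{n/2}$ and $2\binom{n-1}{(n-1)/2}$, are at least $\binom n{\lfloor n/2\rfloor}$. ∎

### B.2 Proof of Proposition 1

**Construction:** Choose distinct $\tau_1,\dots,\tau_n\in[\frac14,\frac12]$. Put $\Lambda_0=\operatorname{diag}(\tau_i)$ and $y_i=2^{(3-i)/2}$ for $i\ge3$. Apply Lemma 3 with $\Lambda=\operatorname{diag}(\Lambda_0,-\Lambda_0)$ and $V=(\mathrm I,V^-)$, where $V^-$ has columns

$$
v_1^-=e_1,\qquad v_2^-=e_2+\sum_{i\ge3}y_ie_i+\frac{e_1}{\tau_1+\tau_2},\qquad v_i^-=e_i+\frac{y_ie_1}{\tau_1+\tau_i}\quad(i\ge3).
$$

For $\mathcal J\subset\{3,\dots,n\}$, let $S$ select $v_i^-$ for $i\in\mathcal J\cup\{2\}$, and $e_i$ for all other $i$.

**Conditioning:** The matrix $V_S-\mathrm I$ has bounded Frobenius norm, and its cube is zero. So $T_S$ and $T_S^{-1}$ are bounded. The Schur complement of the upper left block of $\mathcal O$ is

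$$-(V^-\Lambda_0+\Lambda_0V^-)=-2\Lambda_0(\mathrm I+G),$$

where again $G$ is bounded and $G^3=0$. So $\mathcal O$ and $\mathcal O^{-1}$ are bounded. All bounds in (a) now follow, since $O=\mathcal OT_S^{-1}$ and $M_1=T_S\mathcal O^\top$.

**The entries:** Let $\rho$ be the first row of $B_S$. The equation $B_SV_S=V_S\Lambda_S$ gives $\rho_1=\tau_1$. For $i\ge3$ it gives $\rho_i=-y_i$ if $i\in\mathcal J$, and $\rho_i=0$ otherwise. The column $v_2^-$ then gives

$$\rho_2=-1+\sum_{i\in\mathcal J}2^{3-i}.$$

This proves (a).

For (b), move the nearest such entry to $y$, a change of at most $2^{3-n}$. In the order $1,3,\dots,n,2$, the matrix $B_S$ is triangular, so its eigenvalues do not change. Lemmas 5 and 1 give (b), after enlarging $K$. ∎

### B.3 Proof of Theorem 4

Take a subset sum instance with positive integers $a_1,\dots,a_n$, target $t_0\ge 0$ and $n\ge3$. Put

$$\beta=1+t_0+\sum_ia_i,\qquad x_i=\beta3^i+a_i,\qquad x_{n+i}=\beta3^i,\qquad t=t_0+\beta\sum_{i\le n}3^i.$$

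The $x_i$ are distinct. The instance is solvable if and only if some $n$ of them sum to $t$.

Let $p(x)=x^n-tx^{n-1}+mx$, with $m=1+2\max_i|x_i^n-tx_i^{n-1}|$. The values $p(x_i)$ are then distinct. Put

$$\epsilon=\Big(1+\max_i|p(x_i)|\Big)^{-1},\qquad \lambda_i=\epsilon p(x_i),\qquad v_i=(1,x_i,\dots,x_i^{n-1})^\top.$$

The rows of $\mathcal O$ evaluate polynomials of degrees $0,\dots,2n-1$ at $2n$ distinct points, so $\mathcal O$ is invertible. Every $V_S$ is an invertible Vandermonde matrix. Lemma 3 yields an admissible model whose parameters and autocovariances are computable in polynomial time. Its identified set consists of all the $B_S$.

The first row of $B_S$ lists the coefficients of the polynomial of degree less than $n$ that equals $\epsilon p$ at the $x_i$, $i\in S$. That polynomial is $\epsilon\big(p(x)-\prod_{i\in S}(x-x_i)\big)$. Hence

$$(B_S)_{1n}=\epsilon\Big(\sum_{i\in S}x_i-t\Big).\qquad∎$$

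## C Estimates for Random Systems

Throughout this appendix, the assumptions of Section 6.2 hold. Constants may depend on $\kappa,\kappa',k,\gamma$ and on the number $\delta$ introduced in Lemma 8.

### C.1 Preliminaries

Call the indices $j>n$ *hidden*, and let $c_j$ be the corresponding column of $C$. We normalize

$$v_i=Ue_i\quad(i\le n),\qquad v_j=(\lambda_j\mathrm I-B)^{-1}c_j\quad(j>n).$$

The hidden $v_j$ are independent centered Gaussians with covariance $\asymp\mathrm I/n$. Define

$$
h_i=U^{-1}J(\lambda_i)v_i,\qquad H=(h_1,\dots,h_{2n}),\qquad \ell=U^{-1}Q .
$$

Then $h_i=e_i$ for $i\le n$. The hidden $h_j$ are independent centered Gaussians with covariance $\lesssim\mathrm I/n$.

The usual net argument gives a constant $K_0$ such that the event

$$\mathcal A=\{\|V\|\le K_0,\ \|H\|\le K_0\}$$

has probability $1-e^{-\Omega(n)}$. On $\mathcal A$, the eigenvector matrix $\begin{pmatrix}U&V_{[2n]\setminus[n]}\\0&\mathrm I\end{pmatrix}$ of $A$ and its inverse are bounded.

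Under H2, the hidden $h_j$ have covariance $\asymp\mathrm I/n$. Indeed, $J(\lambda_j)Q=Q\Theta^{-1}(\lambda_jPQ-Y)$, and $J(\lambda_j)$ acts as the identity modulo the range of $Q$. So its inverse is bounded. Under H1, in contrast, $J(\lambda_j)$ is singular.

The next estimate is of a standard type (cf. Sankar et al., 2006).

**Lemma 6.** *Let $G$ be a $p\times q$ matrix, $p\le q$, with jointly Gaussian entries of arbitrary mean and covariance at least $\sigma^2\mathrm I$. The probability that $\|x^\top G\|\le t\|x\|$ on some $m$-dimensional subspace is at most $p^m(\sqrt p\,t/\sigma)^{m(q-p+m)}$.*

*Proof.* Split off an independent Gaussian summand and condition on it. We may then assume that the entries are independent with variance $\sigma^2$.

By choosing a maximal minor, we find a basis of the subspace that equals the identity on some $m$ coordinates and has all entries in $[-1,1]$. Each of the corresponding $m$ rows of $G$ is then within $\sqrt p\,t$ of the span of the other $p-m$ rows. This span has codimension at least $q-p+m$. Condition on those $p-m$ rows, and take a union bound over the choice of coordinates. ∎

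### C.2 The True Model Is Well Conditioned

**Lemma 7.** *If $\gamma_0$ is small enough, then w.h.p. $\|C^{-1}\|,\|M_1^{-1}\|,\|\mathcal G_0^{-1}\|\le n^{O(1)}$. In particular, the true model is admissible.*

*Proof.* Lemma 6 handles $C$. Since $\mathcal G_0=OM_1$, it remains to handle $M_1$.

**Reduction to a Schur complement:** Let $\Psi=\mathbb E[Z_tX_t^\top]$. Stationarity gives

$$
\Psi=E\Psi B^\top+E(\mathrm I-E^2)^{-1}C^\top,\qquad \Gamma_1=B\Gamma_0+C\Psi,\qquad M_1=\begin{pmatrix}\Gamma_0&\Gamma_1\\ \Psi&E\Psi\end{pmatrix},
$$

$$
\Gamma_0=\sum_{t\ge0}B^t\big(\mathrm I+C(\mathrm I-E^2)^{-1}C^\top+B\Psi^\top C^\top+C\Psi B^\top\big)(B^\top)^t\ \succeq\ \mathrm I .
$$

The map $C\mapsto\Psi$ is linear and bounded in both norms. The row of $\Psi$ belonging to the hidden index $j$ is the transpose of $\lambda_j(1-\lambda_j^2)^{-1}(\mathrm I-\lambda_jB)^{-1}c_j$. Hence $\|\Psi\|_F\asymp\|C\|_F$. It suffices to bound from below the smallest singular value of

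$$\Phi(C)=E\Psi-\Psi\Gamma_0^{-1}\Gamma_1.$$

**The derivative:** Let $\Gamma_*$ be the value of $\Gamma_0$ at $C=0$, and put $B_*=\Gamma_*^{-1}B\Gamma_*$. For $\|C\|\le1$, the derivative of $\Phi$ in direction $\dot C$ is

$$E\dot\Psi-\dot\Psi B_*+O(\|C\|^2\|\dot C\|_F),$$

with the error measured in Frobenius norm. The main term multiplies row $j$ of $\dot\Psi$ by $\lambda_j\mathrm I-B_*$, whose inverse is bounded by R1 and R2. The constants here depend only on $\kappa$.

Thus, for small $\gamma_0$, the derivative has a bounded inverse throughout $\mathcal C=\{\|C\|<3\gamma_0\}$. W.h.p. $C\in\mathcal C$.

**Anticoncentration:** The function $f=\varsigma_1\circ\Phi$ is locally Lipschitz. At almost every point of $\mathcal C$ it is positive and differentiable. At such a point, moving $\Phi$ along its last pair of singular vectors shows that $\|\nabla f\|\gtrsim1$. So some partial derivative has modulus $\gtrsim1/n$.

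Restrict $f$ to a line parallel to a coordinate axis. The entries of $\det(\Gamma_0)\Phi$ are polynomials of degree $O(n)$. Hence $f=s$ implies a polynomial equation of degree $O(n^2)$, namely $\det(\Phi^\top\Phi-s^2\mathrm I)=0$ with denominators cleared. This equation is trivial for at most $n$ values of $s\ge0$.

By the area formula, the part of the line where $f\le t$ and the partial derivative has modulus $\gtrsim1/n$ has length $O(n^3t)$. The Gaussian density along the line is $O(\sqrt n)$. Summing over the $n^2$ axes gives $\mathbb P(C\in\mathcal C,\ f\le t)\le n^{O(1)}t$. ∎

### C.3 No Selection Is Too Close to the Claim

The following lemma removes the degeneracy under H1.

**Lemma 8.** *Fix $\delta\in(0,\frac1{10})$. For large $n$ there are disjoint deterministic sets $\mathcal D,\mathcal K\subset[n]$, of sizes $\lceil\delta n\rceil$ and $k$, such that:*

*(a) $\operatorname{Var}(x^\top h_j)\asymp\|x\|^2/n$ for every hidden $j$ and every $x$ that vanishes on $\mathcal D$;*

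*(b) the rows $\mathcal K$ of $\ell$ form a matrix whose inverse has norm at most $n^{O(1)}$.*

*Proof.* Under H2, choose $\mathcal K$ by the Cauchy–Binet formula, and take any disjoint $\mathcal D$.

Under H1, put $u=U^\top e_a$ and $m_j=((\lambda_j-\lambda_i)u_i)_{i\le n}$. Then $\|u\|,\|\ell\|,\|m_j\|\asymp1$, and

$$x^\top U^{-1}J(\lambda_j)U=x^\top+\frac{x^\top\ell}{B_{ab}}\,m_j^\top.$$

Therefore

$$
\operatorname{Var}(x^\top h_j)\gtrsim\operatorname{dist}(x,\mathbb Rm_j)^2/n .
\tag{4}
$$

Let $i_0$ maximize $|u_i|$, and let $i_1$ maximize $|\ell_i|$ over $i\ne i_0$. Since $u^\top\ell=e_a^\top e_b=0$, we have $|\ell_{i_0}|\le n|\ell_{i_1}|$. So $\mathcal K=\{i_1\}$ satisfies (b).

Let $\mathcal D$ contain the $\lceil\delta n\rceil$ indices other than $i_1$ with the largest $|u_i|$. Then $\|u_{\mathcal D}\|^2\ge\delta\|u\|^2/2$. By R2, the angle between $m_j$ and any vector vanishing on $\mathcal D$ is therefore bounded below. Now (4) gives (a). ∎

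For $R\subset[2n]$, write $\mathcal I=[n]\setminus R$ and $\mathcal J=R\setminus[n]$. Then $|\mathcal J|-|\mathcal I|=|R|-n$. On $\mathcal A$, if $\|x^\top H_R\|\le t\|x\|$ with $t\le\frac12$, then

$$
\|x_{\mathcal I}\|\ge\tfrac12\|x\|\qquad\text{and}\qquad\|x_{\mathcal I}^\top H_{\mathcal I\mathcal J}\|\le(1+K_0)\,t\|x\| .
\tag{5}
$$

Suppose that H2 holds or that $R\supset\mathcal D$. Then the entries of $H_{\mathcal I\mathcal J}$ have covariance $\gtrsim\mathrm I/n$. For $|R|=n+d$, with $d\ge0$ and $m$ fixed, Lemma 6 gives

$$
\mathbb P\big(\mathcal A,\ \|x^\top H_R\|\le t\|x\|\text{ on some $m$-dimensional subspace}\big)\le n^{O(1)}t^{m(d+m)} .
\tag{6}
$$

**Lemma 9.** *W.h.p. $\omega:=\min_{|S|=n}\varsigma_k(H_S)\ge n^{-O(1)}4^{-n/k^2}$.*

*Proof.* Under H2, apply (6) with $d=0$ and $m=k$, and take a union bound over at most $4^n$ sets.

Under H1, by (5) and the same union bound, it suffices to show for small $t$ and $|\mathcal I|=|\mathcal J|\ge1$ that

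$$
\mathbb P\big(\mathcal A,\ \varsigma_1(H_{\mathcal I\mathcal J})\le t\big)\le n^{O(1)}t\log(1/t).
\tag{7}
$$

**The case $\mathcal I=\{i\}$:** Since $u^\top\ell=0$,

$$B_{ab}=\sum_{i'\ne i}u_{i'}(\lambda_{i'}-\lambda_i)\ell_{i'}.$$

Hence $\|u_{[n]\setminus\{i\}}\|\gtrsim1$, and so $\operatorname{dist}(e_i,\mathbb Rm_j)\gtrsim1$. Now (7) follows from (4).

**The case $|\mathcal I|\ge2$:** Some column $j$ of $H_{\mathcal I\mathcal J}$ lies within $\sqrt n\,t$ of the span of the others. Fix $j$ and some $j'\in\mathcal J\setminus\{j\}$. Let $\nu$ be a unit vector supported on $\mathcal I$, orthogonal to the other columns in $\mathcal J$ and depending only on them. Then $|\nu^\top h_j|\le\sqrt n\,t$.

Since $\nu\perp h_{j'}$, we have $\operatorname{dist}(\nu,\mathbb Rm_j)\gtrsim|m_j^\top h_{j'}|$ whenever $\|h_{j'}\|\le K_0$. Moreover, $e_a^\top(\lambda_j\mathrm I-B)e_b=-B_{ab}$ gives

$$
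m_j^\top h_{j'}=e_a^\top(\lambda_j\mathrm I-B)J(\lambda_{j'})v_{j'}=(\lambda_j-\lambda_{j'})\,e_a^\top v_{j'} .
$$

This is a centered Gaussian with standard deviation at least $n^{-O(1)}$. By (4), the probability for this $j$ is at most $\mathbb E\min(1,n^{O(1)}t/|g|)$ with $g$ standard normal. Summing over $j$ proves (7). ∎

### C.4 Some Selection Is Very Close to the Claim

**Lemma 10.** *Fix $\delta\in(0,\frac1{10})$ and put $\varepsilon=4^{-(1-3\delta)n/k^2}$. W.h.p. some selection $S$ has $\|V_S^{-1}\|\le n^{O(1)}$ and $\|\Delta_S\|\le n^{O(1)}\varepsilon$.*

*Proof.* We reserve some hidden columns for independent trials, and show that each trial succeeds with probability $\gtrsim n^{-1/4}$.

**Partial selections:** Let $r=\lfloor\sqrt n\rfloor$. Fix disjoint sets $\mathcal T_0,\dots,\mathcal T_r$ of $k$ hidden indices each. Call the indices in $\mathcal T_1,\dots,\mathcal T_r$ *reserved*.

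Let $\mathcal F$ be the family of sets $R\subset[2n]$ of size $n-k$ that contain $\mathcal D\cup\mathcal T_0$ and avoid $\mathcal K$ and the reserved indices. Choosing $R$ means choosing $s=n-2k-|\mathcal D|$ elements from a pool of $2n-|\mathcal D|-(r+2)k\ge2s$ elements. So, for large $n$,

$$
|\mathcal F|\ge\binom{2s}s\ge4^{(1-2\delta)n}.
\tag{8}
$$

For $R\in\mathcal F$, the matrix $U^{-1}(V_R,Q)$ consists of unit vectors, the Gaussian columns $U^{-1}v_j$ with $j\in\mathcal J$, and $\ell$. Eliminate the unit vectors, and then eliminate $\ell$ using the rows $\mathcal K$. What remains is a square Gaussian matrix with covariance $\gtrsim\mathrm I/n$.

By Lemmas 6 and 8(b), $(V_R,Q)$ is almost surely invertible. For a large constant $p_0$, its inverse has norm at most $n^{p_0}$ with probability at least $1-1/n$. In that case call $R$ *good*. By Markov's inequality and Lemma 6, w.h.p.

$$
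\text{at least half of the }R\in\mathcal F\text{ are good},\quad \|(PV_{\mathcal T_0})^{-1}\|\le n^{O(1)},\quad \|V_{\text{unreserved}}\|\le K_0 .
\tag{9}
$$

**Completing a partial selection:** Define $k\times n$ matrices $\rho_R$ and $\pi_R$ by

$$
\rho_R(V_R,Q)=(PV_R\Lambda_R,\ Y),\qquad \pi_R(V_R,Q)=(0,\ \mathrm I).
$$

Let $\mathcal T$ be a reserved block and $S=R\cup\mathcal T$. Then

$$
(V_R,Q)^{-1}V_S=\begin{pmatrix}\mathrm I&*\\0&\pi_RV_{\mathcal T}\end{pmatrix}.
\tag{10}
$$

If $\pi_RV_{\mathcal T}$ is invertible, then $PB_S=\rho_R+\Delta_S\pi_R$, because both sides agree on $(V_R,Q)$. Applying this to the columns in $\mathcal T$ gives

$$
\Delta_S\,\pi_RV_{\mathcal T}=\big((\lambda_jP-\rho_R)v_j\big)_{j\in\mathcal T}.
\tag{11}
$$

Since $(PB-\rho_R)Q=\Theta$, the matrix $(PB-\rho_R)U$ has rank $k$, and for all $i$

$$
(\lambda_iP-\rho_R)v_i=(PB-\rho_R)Uh_i .
\tag{12}
$$

Let the columns of $\Xi_R$ be an orthonormal basis of the row space of $(PB-\rho_R)U$. By (12), $\Xi_R^\top h_i=0$ for $i\in R$. In particular, $\Xi_R$ vanishes on the rows $\mathcal D$.

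Let $\mathcal E_R$ be the event

$$
\|\Xi_R^\top h_j\|\le\varepsilon/\sqrt n\ \text{ for all }j\in\mathcal T,\qquad \|(\pi_RV_{\mathcal T})^{-1}\|\le n^{p_1},
$$

where the constant $p_1$ is chosen below. On $\mathcal A$, if $\mathcal E_R$ occurs for a good $R$, then (10)–(12) show that $S$ is as required.

**First moment:** Condition on the unreserved columns, assume (9), and let $R$ be good. By Lemma 8(a), the first condition in $\mathcal E_R$ has probability $\asymp\varepsilon^{k^2}$. For $j\in\mathcal T$,

$$
\begin{pmatrix}\lambda_jP-\rho_R\\ \pi_R\end{pmatrix}(V_{\mathcal T_0},Q)=\begin{pmatrix}PV_{\mathcal T_0}(\lambda_j\mathrm I-\Lambda_{\mathcal T_0})&\lambda_jPQ-Y\\0&\mathrm I\end{pmatrix}.
$$

By R2 and (9), the right side has an inverse of norm at most $n^{O(1)}$. So the Gaussian vector $\big((\lambda_jP-\rho_R)v_j,\ \pi_Rv_j\big)$ has covariance at least $n^{-O(1)}\mathrm I$.

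By (12), conditioning on the first half of this vector is the same as conditioning on $\Xi_R^\top h_j$. The conditional covariance of $\pi_Rv_j$ is again at least $n^{-O(1)}\mathrm I$. By Lemma 6, for large $p_1$ the second condition in $\mathcal E_R$ has conditional probability at least $\frac12$. Thus

$$
\mathbb P(\mathcal E_R)\gtrsim\varepsilon^{k^2}.
\tag{13}
$$

**Second moment:** Let $\sigma_{RR'}$ be the sine of the smallest principal angle between the ranges of $\Xi_R$ and $\Xi_{R'}$. By Lemma 8(a), the conditional covariance of $\Xi_{R'}^\top h_j$ given $\Xi_R^\top h_j$ is $\gtrsim\sigma_{RR'}^2\mathrm I/n$. Hence

$$
\mathbb P(\mathcal E_R\cap\mathcal E_{R'})\lesssim\varepsilon^{2k^2}\max(\varepsilon,\sigma_{RR'})^{-k^2}.
$$

Together with (9), (13) and the Cauchy–Schwarz inequality, this shows that $\mathcal E_R$ occurs for some good $R$ with conditional probability $\gtrsim1/\mathcal Z$, where

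$$
\mathcal Z=\frac1{|\mathcal F|^2}\sum_{R,R'\in\mathcal F}\max(\varepsilon,\sigma_{RR'})^{-k^2}.
$$

The quantity $\mathcal Z$ depends only on the unreserved columns.

**Bounding $\mathcal Z$:** We now remove the conditioning and show that $\mathbb E[\mathcal Z\,1_{\mathcal A}]\lesssim1$. On $\mathcal A$, there is a unit vector $x$ in the range of $\Xi_R$ with

$$
x^\top H_R=0,\qquad\|x^\top H_{R'}\|\le K_0\,\sigma_{RR'} .
\tag{14}
$$

We distinguish three kinds of pairs.

(i) *Pairs with $|R'\setminus R|<k^2+k$.* They make up a fraction at most $n^{O(1)}/|\mathcal F|$ of all pairs. By (8), they contribute at most $n^{O(1)}\varepsilon^{-k^2}/|\mathcal F|=o(1)$.

For any other pair, add $k^2+k$ elements of $R'\setminus R$ to $R$. By (14), and by (6) with $d=k^2$ and $m=1$,

$$
\mathbb P(\mathcal A,\ \sigma_{RR'}\le t)\le n^{O(1)}t^{k^2+1}.
\tag{15}
$$

In particular, $\mathbb E[\sigma_{RR'}^{-k^2}1_{\mathcal A}]\le n^{O(1)}$.

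(ii) *Remaining pairs where $R'\setminus R$ has fewer than $n/5$ hidden indices.* A uniform $R\in\mathcal F$ contains a given pool element with probability tending to $(1-\delta)/(2-\delta)\in(0.47,0.5)$. So for independent uniform $R$ and $R'$, the expected number of hidden indices in $R'\setminus R$ exceeds $0.24n$.

Apply Hoeffding's (1963) inequality for sampling without replacement, first to $R$ and then to $R'$. It shows that these pairs make up a fraction $e^{-\Omega(n)}$. By (15), they contribute $o(1)$.

(iii) *All other pairs.* Given the columns in $R$, the vectors $\Xi_R^\top h_j$ with hidden $j\in R'\setminus R$ are at least $n/5$ independent centered Gaussians in $\mathbb R^k$, with covariance $\asymp\mathrm I/n$. By Bernstein's inequality applied to each entry,

$$\sum_j\Xi_R^\top h_jh_j^\top\Xi_R\gtrsim\mathrm I$$

except with probability $e^{-\Omega(n)}$. By (14), there is a constant $\sigma_0>0$ with $\mathbb P(\mathcal A,\ \sigma_{RR'}\le\sigma_0)\le e^{-\Omega(n)}$.

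A weighted geometric mean of this bound and (15) gives

$$\mathbb P(\mathcal A,\ \sigma_{RR'}\le t)\le e^{-\Omega(n)}t^{k^2+1/2}\qquad(t\le\sigma_0).$$

Hence $\mathbb E[\sigma_{RR'}^{-k^2}1_{\mathcal A}]\le\sigma_0^{-k^2}+o(1)$.

**Repeating the trial:** By Markov's inequality, w.h.p. both (9) and $\mathcal Z\le n^{1/4}$ hold. Given the unreserved columns, the trials $\mathcal T=\mathcal T_1,\dots,\mathcal T_r$ are independent. Each succeeds with probability $\gtrsim n^{-1/4}$. So all of them fail with probability $e^{-\Omega(n^{1/4})}$. ∎

## D Proofs of Theorems 2 and 3

Take $\delta=\eta/6$. Fix a matrix $C$ for which $\mathcal A$ and the conclusions of Lemmas 7, 9 and 10 hold. This happens w.h.p.

### D.1 Proof of Theorem 2

By Lemmas 1 and 2, $\mathcal B(X)$ is the set of candidates. Lemma 10 gives the upper bound.

For the lower bound, apply (2) to $y=V_S^{-1}Qx$ with $x\in\mathbb R^k$. These $y$ form a $k$-dimensional subspace, on which

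$$\|H_Sy\|\lesssim\|\Delta_S\|\,\|x\|\le K_0\|\Delta_S\|\,\|y\|.$$

Hence $\|\Delta_S\|\gtrsim\varsigma_k(H_S)\ge\omega$, and Lemma 9 applies. ∎

### D.2 Proof of Theorem 3

**Lower bound:** Take $S$ from Lemma 10 and $T$ from (3). By Lemma 7, $\|T\|,\|T^{-1}\|\le n^{O(1)}$. Define a Gaussian model by

$$
A'=TAT^{-1}-\begin{pmatrix}P^\top\Delta_SQ^\top&0\\0&0\end{pmatrix},\qquad\Sigma'=TT^\top .
$$

It has $D'=0$, satisfies the claim exactly, and obeys the stated norm bounds.

Since $T$ does not change the observed coordinates, this model has the same observed law as the model $(\tilde A,\mathrm I)$ with $\tilde A=T^{-1}A'T$. Moreover, $\|\tilde A-A\|_F\le n^{O(1)}\varepsilon$, which is exponentially small.

By Lemmas 5 and 7, the new model is stable and its matrix $\mathcal G_0$ is invertible. Its eigenvalues are distinct, by R2 and Gershgorin's theorem in the eigenbasis of $A$. So it is admissible by Lemma 1.

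By Lemma 5, the total variation distance between the samples is at most

$$n^{O(1)}\sqrt L\;4^{-(1-\eta/2)n/k^2}.$$

This is $o(1)$ for $L\le16^{(1-\eta)n/k^2}$, whereas a test as in Section 4.2 requires distance at least $1/3$.

**Separation from all competing models:** Consider any admissible model that satisfies the claim. Let $\zeta$ be the largest entrywise difference between its $\Gamma'_0,\dots,\Gamma'_3$ and the true ones. We show that

$$\zeta\ge\zeta_0:=n^{-p_2}4^{-n/k^2}$$

for a large constant $p_2$. We may assume that $\zeta$ is exponentially small.

By Lemma 7, $\mathcal G_0'$ is then invertible and $\|F'-F\|\le n^{O(1)}\zeta$. The eigenvector matrix $\binom V{V\Lambda}$ of $F$ is $O$ times that of $A$. So it and its inverse have norm at most $n^{O(1)}$. The eigenvalue gaps are at least $n^{-\kappa}$. Therefore $F'$ has real simple eigenvalues $\lambda_i'$ and eigenvectors $\binom{v'_i}{\lambda_i'v'_i}$ with

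$$|\lambda'_i-\lambda_i|+\|v'_i-v_i\|\le n^{O(1)}\zeta.$$

By Lemma 1, $B'=V'_S\Lambda'_S(V'_S)^{-1}$ for some $S$. Put $h'_i=U^{-1}J(\lambda'_i)v'_i$, with $U$ and $J$ still defined by the true $B$. Since $PB'Q=Y$, Lemma 4 shows that $H'_S$ has a kernel of dimension at least $k$. Hence

$$\omega\le\|H_S-H'_S\|\le n^{O(1)}\zeta,$$

and Lemma 9 gives $\zeta\ge\zeta_0$.

**The test:** We use the following inequality of Carbery and Wright (2001). There is an absolute constant $c$ such that every nonzero polynomial $q$ of degree at most two in jointly Gaussian variables satisfies

$$\mathbb P\big(|q|\le\alpha(\mathbb Eq^2)^{1/2}\big)\le c\sqrt\alpha.$$

Fix $\alpha>0$ with $c\sqrt\alpha\le1/3$. Let $\hat\Gamma_h=(L-h)^{-1}\sum_{t=1}^{L-h}X_{t+h}X_t^\top$. Reject the claim if every entry of $\hat\Gamma_h-\Gamma_h$, for $h=0,\dots,3$, has modulus at most $\alpha\zeta_0$.

Under any admissible Gaussian model that satisfies the claim, one of these entries is a quadratic polynomial $q$ with $|\mathbb Eq|\ge\zeta_0$. So the test rejects with probability at most $1/3$, however slowly that model mixes.

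Under the true model, the autocovariances decay geometrically. By Isserlis' formula, each of the $4n^2$ entries has mean zero and variance $O(1/L)$. By Chebyshev's inequality, the test rejects with probability at least $2/3$ once $L$ exceeds a constant times $n^2/\zeta_0^2=n^{O(1)}16^{n/k^2}$. ∎
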